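# Limits of Greedy Policies for Factored Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration for factored MDPs, like many of its successors, returns the greedy policy of a linear combination of restricted-domain basis functions. We ask how good this policy can be when the basis and its coefficients are chosen as well as possible. We consider $n$ non-interacting variables with non-negative rewards, where each action affects one variable. Our benchmark is the value of attending to the best single variable and ignoring the rest. A short decision list meets this benchmark from every state. We show that greedy policies, with ties broken in a fixed order, need large basis functions to come near it. For discount factors close to 1, there is an MDP in which securing an $\epsilon$ fraction of the benchmark from every state requires a basis function over $\Omega(\epsilon^2\sqrt n)$ variables. With polynomially many basis functions and fixed $\epsilon$, it requires one over $\Omega(n/\log n)$ variables. The square root is nearly tight: in every MDP of this class, basis functions over $O(\sqrt{n\log(n/\epsilon)})$ variables secure a $1-\epsilon$ fraction. We also give an example with five values per variable that, for discount factors close to 1, defeats every basis of induced width below $n-1$. No complexity assumptions are used.

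## 1 Introduction

A factored Markov decision process (MDP) describes an exponentially large planning problem by a few local tables. A standard way to solve one is to fit a *factored value function*, a weighted sum of basis functions that each involve few variables, and then to act greedily. Koller and Parr [11] (KP below) built a policy iteration algorithm on this idea. They showed that the least-squares fit can use freely chosen projection weights, and that the greedy policy is a short decision list when actions have local effects. When the result is poor, they suggest changing the weights or enlarging the basis.

Later work has improved the fit through max-norm projection and linear programming [5, 8], and has automated the choice of basis [14]. All of these methods keep the final greedy step. In this paper we study what that step can deliver, regardless of how the value function was obtained.

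We work in a simple case of the KP model: the variables do not interact, rewards are non-negative, and each action serves one variable. Such problems are also called restless bandits [17], and additive value functions are a standard tool for them [1]. We do not ask for an optimal policy. We ask only that the policy earn, from each state $\mathbf x$, a fraction of the amount $U(\mathbf x)$ that can be collected from the best single variable. A decision list with one-variable tests earns all of $U$, and it can be computed in polynomial time.

Our main result is that greedy policies need basis functions over about $\sqrt n$ variables to meet even this standard. The lower bounds assume a discount factor $\gamma$ close to 1 and a mild tie-breaking convention (Definition 3.1). They concern the worst starting state, as do the error bounds of KP.

In Section 4 we give an MDP with five values per variable and local rewards in $\{0,1\}$. Unless every pair of variables shares a basis function, there is a state where the greedy policy earns almost nothing and the decision list earns almost $1/(1-\gamma)$. This covers every basis for which the KP algorithm avoids tables over all the variables.

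In Section 5 we allow any number of overlapping basis functions. We construct an MDP with $O(n\log(3/\epsilon))$ values per variable in which domains of size $\epsilon^2\sqrt n/1000$ cannot guarantee more than $\epsilon U$. For a basis of $k$ functions, the same holds up to domain size $\Omega(\epsilon^4n/\log 2k)$. In Section 6 we show that domains of size $O(\sqrt{n\log(n/\epsilon)})$ always suffice for $(1-\epsilon)U$. For fixed $\epsilon$, this determines the required domain size up to a factor of $O(\sqrt{\log n})$.

Earlier negative results are of three kinds. The first kind defeats a particular method. KP give an example in which stationary projection weights fail and uniform weights succeed. Ghosh et al. [7] show that Whittle's index can lose a factor of about $1/(1-\gamma)$. Our bounds apply to every choice of coefficients.

The second kind relies on interactions between variables. Allender et al. [2] show, under a complexity assumption, that some factored MDPs have no good policy in any succinct form. Closest to our question is *correlation complexity* in deterministic planning, the domain size that an additive heuristic needs in order to lead hill climbing to a goal [16]. Dold and Helmert [6] show that it is unbounded, using tasks whose operators tie variables together. Our variables do not interact, and a succinct policy meets our benchmark.

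The third kind limits a class of policies. For example, Guha et al. [9] exhibit a constant gap between the best index policy and the optimum. Our gap is unbounded, and it separates greedy policies from a one-variable decision list. The loss thus comes from deriving the policy from a factored value function.

## 2 Non-Interacting Factored MDPs

A state $\mathbf x=(x_1,\dots,x_n)$ assigns values to $n\ge2$ variables with finite domains. The actions are a default action $d$ and actions $a_1,\dots,a_n$. Each variable $X_i$ has two transition matrices. It follows the first when it is *served*, that is, when the action is $a_i$, and the second otherwise. Given the state and the action, the variables move independently. In the terms of KP, the only parent of $X_i'$ is $X_i$, and $\mathit{Effects}[a_i]=\{X_i'\}$. The reward is $R(\mathbf x)=\sum_iR_i(x_i)$ with $R_i\ge0$, and the discount factor is $\gamma\in(0,1)$. We call such an MDP *non-interacting*.

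We write $P_a$ for the transition matrix of action $a$, $V^\pi$ for the value of policy $\pi$, and $V^*$ for the optimal value. For any function $V$,

$$V\le R+\gamma P_\pi V\quad\Longrightarrow\quad V\le V^\pi, \tag{1}$$

as one sees by iterating the inequality on the left.

Each variable defines a small two-action MDP of its own. Let $v_i\ge0$ be its optimal value function. Under every action,

$$R_i(x_i)+\gamma\,\mathbb E[v_i(X_i')]\le v_i(x_i), \tag{2}$$

and equality holds for at least one of $a_i$ and $d$. We fix such an action and say that $x_i$ *prefers* it. Our benchmark is

$$U(\mathbf x)=\max_i v_i(x_i).$$

Sort all tests "$X_i=s$" by decreasing $v_i(s)$, and attach to each test the action that it prefers. We call the resulting decision list the *leader list*, $\lambda$.

**Proposition 2.1:** *In every non-interacting MDP, $U\le V^\lambda\le V^*\le nU$.*

**Proof:** Suppose the first test satisfied by $\mathbf x$ concerns $X_i$. Then
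$$R(\mathbf x)+\gamma(P_\lambda U)(\mathbf x)\ge R_i(x_i)+\gamma\,\mathbb E[v_i(X_i')]=v_i(x_i)=U(\mathbf x),$$
so $U\le V^\lambda$ by Eq. (1). By Eq. (2), no policy collects more than $v_i(x_i)$ from $X_i$, so $V^*\le nU$. ∎

## 3 Factored Value Functions and Greedy Policies

A factored value function is a linear combination $V$ of basis functions $h_1,\dots,h_k$. Each basis function depends on a subset of the variables, called its domain. We say that $V$ has *order* $r$, for an integer $r\ge1$, if every domain contains at most $r$ variables. The basis functions are otherwise arbitrary.

Let $Q_a=R+\gamma P_aV$. The *bonus* of action $a$ is $P_aV-P_dV$. Maximizing $Q_a$ is the same as maximizing the bonus.

If ties could be broken freely, every policy would be greedy for $V=0$. We exclude this with a weak condition.

**Definition 3.1:** A deterministic policy $\pi$ is *greedy* for $V$ if $\pi(\mathbf x)$ maximizes $Q_a(\mathbf x)$ in every state, and $\pi$ takes the same action in all states where all $n+1$ actions are tied. ∎

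Breaking ties by any fixed ordering of the actions satisfies this definition.

## 4 Bases That Separate Two Variables

A greedy policy weighs what is at stake in the current step. A variable that is about to lose its value has a large stake, and one that is making slow progress has a small stake. The following example uses this to keep the policy busy preserving opportunities that it never takes.

Let $\gamma\ge3/4$ and $p=\sqrt{1-\gamma}$. Every variable has the same five values:

| Value | Reward | Next value if served | Next value otherwise |
|---|---|---|---|
| $0$ (idle) | 0 | $0$ | $0$ |
| $g$ (goal) | 1 | $g$ | $g$ |
| $u$ (upkeep) | 0 | $o$ | $0$ |
| $o$ (offer) | 0 | $g$ with probability $p$, else $u$ | $u$ |
| $s$ (single shot) | 0 | $g$ with probability $2p$, else $0$ | $u$ with probability $2p$, else $0$ |

**Theorem 4.1:** *In this MDP, let $V$ be a factored value function in which some two variables share no basis function, and let $\pi$ be greedy for $V$. Then there is a state $\mathbf x$ with*
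$$V^\pi(\mathbf x)\le\frac{2\sqrt{1-\gamma}}{1-\gamma}\qquad\text{and}\qquad U(\mathbf x)\ge\frac{1-2\sqrt{1-\gamma}}{1-\gamma}.$$

**Proof:** Always serving a variable that starts at $u$ yields
$$\frac1{1-\gamma}\left(1-\frac{1-\gamma^2}{1-\gamma^2+\gamma^2p}\right)\ge\frac{1-2p}{1-\gamma},$$
because $1-\gamma^2\le2p^2$ and $1-\gamma^2+\gamma^2p\ge p$. Starting at $o$ yields more. Suppose, then, for a contradiction, that $V^\pi>2p/(1-\gamma)$ in every state containing $u$ or $o$.

Let $X_1$ and $X_2$ share no basis function, and keep all other variables idle. On these states $V=V_1(x_1)+V_2(x_2)$. Put
$$\alpha_i=V_i(o)-V_i(0),\qquad \beta_i=p\,(V_i(g)-V_i(u)).$$
The bonus of $a_i$ is $\alpha_i$ at $u$, $\beta_i$ at $o$, $2\beta_i$ at $s$, and zero at $0$.

In state $(u,s)$, any action other than $a_1$ makes $X_1$ idle, and makes $X_2$ idle with probability $1-2p$. This yields at most $2p/(1-\gamma)$. So $\pi(u,s)=a_1$, and $\alpha_1\ge\max(0,2\beta_2)$.

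Suppose $\alpha_1=0$. Then all actions tie in $(u,0)$, where $\pi$ must take $a_1$ to earn anything. Hence $\pi$ takes $a_1$ whenever all actions tie. Since also $\beta_2\le0$, it does not take $a_2$ in $(0,o)$. This gives $V^\pi(0,o)=0$, contrary to our supposition.

So $\alpha_1>0$, and therefore $\alpha_1>\max(0,\beta_2)$. By symmetry, $\alpha_2>\max(0,\beta_1)$. The policy thus takes $a_1$ in $(u,o)$, which leads to $(o,u)$. There it takes $a_2$, which leads back. Hence $V^\pi(u,o)=0$, a contradiction. ∎

A basis escapes this theorem only if every pair of variables lies in a common domain. In that case the graph induced by the domains is complete, so its induced width is $n-1$, and each conditional for $a_i$ in the KP decision list mentions all $n$ variables. For every other basis, and every method of choosing the coefficients,
$$\|V^*-V^\pi\|_\infty\ge\frac{1-4\sqrt{1-\gamma}}{1-\gamma}.$$

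## 5 A Lower Bound for General Bases

One might give up variable elimination and use all pairs of variables, or all triples. The greedy action could still be computed in polynomial time. We now show that this is far from enough.

**Theorem 5.1:** *Let $0<\epsilon<1$, $1-\epsilon^2/72\le\gamma<1$, and $n\ge2$. There is a non-interacting MDP with $n$ identical variables, each with $O(n\log(3/\epsilon))$ values, that has the following property. If $V$ has order $r\le\epsilon^2\sqrt n/1000$ and $\pi$ is greedy for $V$, then some state $\mathbf x$ satisfies*
$$U(\mathbf x)>0\qquad\text{and}\qquad V^\pi(\mathbf x)\le\epsilon\,U(\mathbf x).$$

The MDP contains *chores*, which pay a little as long as they are served, and *projects*, which pay more but advance slowly. A successful value function must give a chore real weight when nothing better is present. It must give the chore almost no positive weight once any variable holds a better project, since otherwise the chore is served forever. The weight of a chore therefore behaves like a NOR of many variables. We bound the degree needed for this by symmetrization [12] and Markov's inequality, as Nisan and Szegedy [13] did for Boolean functions.

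The difficulty is that their argument needs a bounded polynomial. Our $V$ need not approximate anything, and its scale may grow quickly as projects are added. We deal with this by using chores and projects at many levels of value, and finding a level at which the scale stops growing. Tracking the growth of a polynomial through successive levels is in the spirit of Beigel's lower bound for perceptrons [3].

We use two classical facts [15] about a real polynomial $f$ of degree at most $D$. They are Markov's inequality and a case of Chebyshev's extremal bound:

$$|f'(0)|\le2D^2\max_{[0,1]}|f|, \tag{3}$$

$$|f(1)|\le T_D(3)\max_{[0,1/2]}|f|\le6^D\max_{[0,1/2]}|f|. \tag{4}$$

Here $T_D$ is the Chebyshev polynomial of degree $D$.

### 5.1 The construction

Let $K=3/\epsilon$ and $\eta=1-\gamma$, so that $\eta\le1/(8K^2)$. Let $L=\lceil n\log_2K\rceil$; the proof works for any larger $L$ as well. For $0\le\ell\le L$ put $y_\ell=K^{2(\ell-L-1)}$. Then $y_\ell=K^2y_{\ell-1}$ and $K^2y_\ell\le1$.

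Each variable has the following values, where $1\le\ell\le L$:

| Value | Reward | Next value if served | Next value otherwise |
|---|---|---|---|
| idle $0$ | 0 | $0$ | $0$ |
| prize $g$ | 1 | $0$ | $0$ |
| project $b_\ell$ | 0 | $g$ with probability $\eta y_\ell$, else $b_\ell$ | $b_\ell$ |
| chore $c_\ell$ | $\eta y_\ell/K$ | $c_\ell$ | $0$ |
| switch $[s,s']$ | 0 | $s$ | $s'$ |
| lottery $\langle q,q'\rangle$ | 0 | $g$ with probability $q$, else $0$ | $g$ with probability $q'$, else $0$ |

The switches are $[s,0]$ and $[0,s]$ for every project or chore $s$. The lotteries are $\langle y_{\ell-1},0\rangle$, $\langle Ky_\ell,0\rangle$ and $\langle K^2y_\ell,2Ky_\ell\rangle$. This gives $9L+2$ values. The single-variable optimal values are

$$v(c_\ell)=\frac{y_\ell}K,\qquad v([c_\ell,0])=\frac{\gamma y_\ell}K,\qquad v(\langle q,q'\rangle)=\gamma q,\qquad v(b_\ell)=\frac{\gamma y_\ell}{1+\gamma y_\ell}\ge\frac{y_\ell}3.$$

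Only one variable is served in each step. So under any policy, all projects of levels at most $\ell$ together yield at most $\sum_{t\ge0}\gamma^{t+1}\eta y_\ell=\gamma y_\ell$.

To prove the theorem, fix $V$ of order $r\le\epsilon^2\sqrt n/1000$ and a greedy policy $\pi$. Assume for a contradiction that

$$V^\pi(\mathbf x)>\epsilon\,U(\mathbf x)\quad\text{whenever }U(\mathbf x)>0. \tag{5}$$

### 5.2 What the policy reveals about the value function

A *background of level $\ell$* is a state $\mathbf z\in\{0,b_1,\dots,b_\ell\}^n$. The only background of level 0 is the all-idle state $\mathbf 0$. Let $|\mathbf z|$ be the number of projects in $\mathbf z$, and let $\mathbf z[i\leftarrow s]$ be $\mathbf z$ with $X_i$ set to $s$. For $X_i$ idle in $\mathbf z$, define

$$\Delta_i^s(\mathbf z)=V(\mathbf z[i\leftarrow s])-V(\mathbf z),\qquad G_i(\mathbf z)=\Delta_i^g(\mathbf z).$$

Let $G(\mathbf z)$ be the maximum of $G_i(\mathbf z)$ over the idle variables. It measures the scale of $V$ near $\mathbf z$.

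**Lemma 5.2:** *Let $\mathbf z$ be a background of level $\ell\ge1$ in which $X_i$ is idle.*

*(a) $G_i(\mathbf z)\ge0$. Moreover, $G(\mathbf 0)>0$.*

*(b) Let $X_j$ be another idle variable, and let $s\in\{b_1,\dots,b_\ell,c_\ell\}$. Then*
$$G_i(\mathbf z[j\leftarrow s])\le K\,G_i(\mathbf z)\qquad\text{and}\qquad\Delta_j^s(\mathbf z)\ge-K^2y_\ell\,G_i(\mathbf z).$$

**Proof:** Write $y=y_\ell$. Starting from $\mathbf z$, set $X_i$ to a lottery $\langle q,q'\rangle$ equal to $\langle Ky,0\rangle$ or $\langle K^2y,2Ky\rangle$. Optionally, also set $X_j$ to $[s,0]$ or $[0,s]$. In the resulting state $U\ge\gamma q$. If the first action is not $a_i$, then the lottery yields $\gamma q'$, the projects yield at most $\gamma y$, and a chore yields at most $\gamma y$. For both lotteries $q'+2y\le\epsilon q$, since $\epsilon K=3$ and $K>3$. By Eq. (5), $\pi$ takes $a_i$ in all of these states.

For (a), use the first lottery and no switch. The bonus of $a_i$ is $KyG_i(\mathbf z)$, and it must be non-negative. If $G(\mathbf 0)=0$, then for each $i$ all actions tie in the state built in this way from $\mathbf 0$. Since $\pi$ takes $a_i$ there, this violates Definition 3.1.

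For (b), write $\Delta=\Delta_j^s(\mathbf z)$ and $G'=G_i(\mathbf z[j\leftarrow s])$. Use the first lottery with the switch $[0,s]$. The expected next value of $V$ is $V(\mathbf z)+\Delta+KyG'$ under $a_i$, and $V(\mathbf z)$ under $a_j$. Hence
$$\Delta+KyG'\ge0.$$
Now use the second lottery with the switch $[s,0]$. The expected next value is $V(\mathbf z)+K^2yG_i(\mathbf z)$ under $a_i$, and $V(\mathbf z)+\Delta+2KyG'$ under $a_j$. Hence
$$\Delta+2KyG'\le K^2y\,G_i(\mathbf z).$$
Subtracting gives $G'\le KG_i(\mathbf z)$. The first inequality then gives $\Delta\ge-K^2yG_i(\mathbf z)$. ∎

The next lemma describes how the weight of a chore depends on the background.

**Lemma 5.3:** *Let $1\le\ell\le L$.*

*(a) If $\mathbf z$ is a background of level $\ell-1$ with distinct idle variables $X_i$ and $X_j$, then*
$$\Delta_j^{c_\ell}(\mathbf z)\ge y_{\ell-1}\,G_i(\mathbf z).$$

*(b) If $\mathbf z$ is a background of level $\ell$ that contains $b_\ell$, and $X_j$ is idle, then*
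$$\Delta_j^{c_\ell}(\mathbf z)\le2\eta y_\ell\max_{m:\,z_m\ne0}G(\mathbf z[m\leftarrow0]).$$

**Proof:** For (a), set $X_i$ to $\langle y_{\ell-1},0\rangle$ and $X_j$ to $[c_\ell,0]$. Then $\epsilon U\ge\epsilon\gamma y_\ell/K=3\gamma y_{\ell-1}$. Any first action other than $a_j$ loses the chore and yields at most $2\gamma y_{\ell-1}$. So $\pi$ takes $a_j$. Its bonus $\Delta_j^{c_\ell}(\mathbf z)$ is therefore at least the bonus $y_{\ell-1}G_i(\mathbf z)$ of $a_i$.

For (b), consider the state $\mathbf z[j\leftarrow c_\ell]$. If $\pi$ took $a_j$ there, the state would never change, and its value would be $y_\ell/K\le\epsilon v(b_\ell)$. This contradicts Eq. (5). So some other action has a bonus at least as large as that of $a_j$, which is $\Delta_j^{c_\ell}(\mathbf z)$.

It remains to bound the other bonuses. The default action and actions on idle variables have bonus zero, which is within the claimed bound by Lemma 5.2(a). Suppose $z_m=b_{\ell'}$, and put $\mathbf z'=\mathbf z[m\leftarrow0]$. By Lemma 5.2(b), the bonus of $a_m$ is
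$$\eta y_{\ell'}\bigl(G_m(\mathbf z')-\Delta_m^{z_m}(\mathbf z')\bigr)\le\eta y_{\ell'}\bigl(G_m(\mathbf z')+K^2y_\ell\,G_j(\mathbf z')\bigr)\le2\eta y_\ell\,G(\mathbf z').\qquad∎$$

### 5.3 A background with stable scale

We now look for a background that has many idle variables, and near which the scale of $V$ grows slowly. Let $\theta=16r/n$, and note that $\theta\le1$.

**Lemma 5.4:** *There are a level $1\le\ell\le L$, a background $\mathbf z$ of level $\ell-1$, and a variable $X_i$ idle in $\mathbf z$, such that $G_i(\mathbf z)>0$, $|\mathbf z|<n/2$, and*

$$G(\mathbf z')\le2\,(1+\theta)^{|\mathbf z'|-|\mathbf z|}\,G_i(\mathbf z) \tag{6}$$

*for every background $\mathbf z'$ of level $\ell$ that has an idle variable.*

**Proof:** Let $M_\ell$ be the maximum of $G_i(\mathbf z)(1+\theta)^{-|\mathbf z|}$ over backgrounds $\mathbf z$ of level $\ell$ and their idle variables $X_i$. By Lemma 5.2(a), $M_0>0$. Adding projects one at a time and using Lemma 5.2(b), we get $G_i(\mathbf z)\le K^{|\mathbf z|}G_i(\mathbf 0)$. Thus $M_L\le K^nM_0\le2^LM_0$, and some $\ell\ge1$ has $M_\ell\le2M_{\ell-1}$. Choose $\mathbf z$ and $i$ that attain $M_{\ell-1}$. Then Eq. (6) holds, and $G_i(\mathbf z)>0$ because $M_{\ell-1}\ge M_0$.

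To bound $|\mathbf z|$, form a random background $\mathbf z_t$ by keeping each project of $\mathbf z$ independently with probability $t$ and making the rest idle. Let $\chi(t)=\mathbb E[G_i(\mathbf z_t)]$. The function $G_i$ is a sum of terms that each depend on at most $r$ variables, so $\chi$ is a polynomial of degree at most $r$. For $0\le t\le1$,
$$0\le\chi(t)\le M_{\ell-1}\,\mathbb E\bigl[(1+\theta)^{|\mathbf z_t|}\bigr]=M_{\ell-1}(1+\theta t)^{|\mathbf z|},$$
and the upper bound is attained at $t=1$. By Eq. (4),
$$(1+\theta)^{|\mathbf z|}\le6^r(1+\theta/2)^{|\mathbf z|}.$$
Since $\ln(1+\theta)-\ln(1+\theta/2)\ge\theta/4$, we obtain $|\mathbf z|\le(4r\ln6)/\theta=(n\ln6)/4<n/2$. ∎

### 5.4 The degree bound

**Proof of Theorem 5.1:** Take $\ell$, $\mathbf z$ and $i$ from Lemma 5.4. Choose another idle variable $X_j$, and let $J$ index the remaining idle variables. As $r\ge1$ forces $n\ge10^6$, we have $|J|\ge n/2-2\ge n/4$.

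For $S\subseteq J$, let $\mathbf z^S$ be $\mathbf z$ with the variables in $S$ set to $b_\ell$, and define
$$F(S)=\Delta_j^{c_\ell}(\mathbf z^S)\big/\Delta_j^{c_\ell}(\mathbf z).$$
By Lemma 5.3(a), the denominator is at least $y_{\ell-1}G_i(\mathbf z)>0$. We have $F(\emptyset)=1$. Lemma 5.2(b) and Eq. (6) give
$$F(S)\ge-2K^4(1+\theta)^{|S|}.$$
For $S\ne\emptyset$, Lemma 5.3(b) and Eq. (6) give
$$F(S)\le4\eta K^2(1+\theta)^{|S|-1}\le\tfrac12(1+\theta)^{|S|-1}.$$
In particular, $F\le1/2$ on singletons, and $|F(S)|\le2K^4(1+\theta)^{|S|}$ for all $S$.

Let $S_t$ contain each element of $J$ independently with probability $t$, and put $\phi(t)=\mathbb E[F(S_t)]$. Since $V$ has order $r$, this is a polynomial of degree at most $r$. It satisfies $\phi(0)=1$ and
$$\phi'(0)=\sum_{m\in J}\bigl(F(\{m\})-1\bigr)\le-n/8.$$
On $[0,1]$ it also satisfies
$$|\phi(t)|\le2K^4(1+\theta t)^{|J|}\le2K^4e^{16rt}.$$

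Now let $\psi(t)=(1-t)^{16r}\phi(t)$. This polynomial has degree at most $17r$, and $|\psi|\le2K^4$ on $[0,1]$. Its derivative at zero is $\phi'(0)-16r\le-n/8$. By Eq. (3),
$$n\le8\cdot2(17r)^2\cdot2K^4=9248\,K^4r^2<10^6r^2/\epsilon^4\le n.$$
This contradiction refutes Eq. (5). ∎

When there are few basis functions, their domains must be much larger.

**Corollary 5.5:** *In the same MDP, the conclusion of Theorem 5.1 also holds if $V$ has order $r$, uses $k$ basis functions, and*
$$r\,\lceil\log_22k\rceil\le\epsilon^4n/(2\cdot10^7).$$

**Proof:** Let $r'=\lceil\log_22k\rceil$ and $n'=\lceil10^6r'^2/\epsilon^4\rceil$. If $n'>n$, then $r'>\epsilon^2\sqrt n/1000$. The hypothesis then gives $r<\epsilon^2\sqrt n/1000$, and the theorem applies directly.

Otherwise, choose a uniformly random set $I$ of $n'$ variables. A given domain meets $I$ in $r'$ or more variables with probability at most
$$\binom r{r'}\Bigl(\frac{n'}n\Bigr)^{r'}\le\Bigl(\frac{e\,r\,n'}{r'n}\Bigr)^{r'}\le\Bigl(\frac e{10}\Bigr)^{r'}\le\frac1{2k}.$$
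So for some $I$, no domain does. Keep all variables outside $I$ idle, and identify the actions on them with $d$. What remains is our construction on $n'$ variables, with $L\ge n'\log_2K$ levels. On it, $\pi$ is greedy for a function of order $r'\le\epsilon^2\sqrt{n'}/1000$, and the theorem applies. ∎

## 6 A Nearly Matching Upper Bound

The benchmark $U$ depends on all $n$ variables, so one might expect the true threshold to be linear in $n$. We show that it is close to $\sqrt n$. A close approximation to $U$ does not by itself give this, because its errors can accumulate over the horizon. We instead construct an approximation that satisfies the premise of Eq. (1) exactly.

We use the known small-error approximation of OR [4, 10], in its univariate form. For every $0<\delta\le1/2$, there is a real polynomial $f$ of degree $O(\sqrt{n\log(1/\delta)})$ with $f(0)=1$ and $|f(j)|\le\delta$ for $j=1,\dots,n$.

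**Theorem 6.1:** *Let $0<\epsilon<1$. Every non-interacting MDP, with any discount factor, has a factored value function $V$ of order $O(\sqrt{n\log(n/\epsilon)})$ whose greedy policies $\pi$ satisfy $V^\pi\ge(1-\epsilon)U$ in every state.*

**Proof:** Take $f$ as above with $\delta=\sqrt\epsilon/n$. For integers $m\ge1$ define
$$\omega(m)=1-\sum_{j=0}^{m-2}f(j)^2.$$
This is a polynomial in $m$ of degree less than $r=2\deg f+2$, and
$$\omega(1)=1,\qquad0=\omega(2)\ge\omega(3)\ge\dots\ge\omega(n)\ge-\epsilon/n.$$
Let $v_{(1)}\ge\dots\ge v_{(n)}$ be the numbers $v_i(x_i)$ in sorted order, and set
$$V(\mathbf x)=\sum_{m=1}^n\omega(m)\,v_{(m)}.$$
Since $0\le v_{(m)}\le v_{(1)}=U(\mathbf x)$, we have $V\ge(1-\epsilon)U$.

We first check that $V$ has order $r$. For a non-empty set $S$ of variables, let $h_S(\mathbf x)=\min_{i\in S}v_i(x_i)$. Grouping the sets by their last element in the sorted order gives
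$$\sum_{|S|=j}h_S(\mathbf x)=\sum_{m=1}^n\binom{m-1}{j-1}v_{(m)}.$$
The polynomials $\binom{m-1}{j-1}$ for $1\le j\le r$ span all polynomials in $m$ of degree less than $r$. Hence $V$ is a linear combination of the functions $h_S$ with $|S|\le r$.

Now fix a state $\mathbf x$, and renumber the variables so that $v_1(x_1)\ge\dots\ge v_n(x_n)$. Because $\omega$ is non-increasing, the rearrangement inequality shows that every state $\mathbf x'$ satisfies
$$V(\mathbf x')\ge\sum_m\omega(m)\,v_m(x_m').$$
Let $a$ be the action that $x_1$ prefers. Under $a$, Eq. (2) is an equality for $m=1$. For $m\ge2$ we multiply it by $\omega(m)\le0$, which reverses it. Therefore
$$Q_a(\mathbf x)\ge R(\mathbf x)+\sum_m\omega(m)\bigl(v_m(x_m)-R_m(x_m)\bigr)=V(\mathbf x)+\sum_m\bigl(1-\omega(m)\bigr)R_m(x_m)\ge V(\mathbf x).$$
The greedy action has a $Q$-value at least as large. So $V\le R+\gamma P_\pi V$, and Eq. (1) gives $V^\pi\ge V\ge(1-\epsilon)U$. ∎

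For fixed $\epsilon$, this basis has $k\le(n+1)^r$ functions, so $r\log k=O(n\log^2n)$. It therefore also comes within a factor of $O(\log^2n)$ of the trade-off in Corollary 5.5.

## 7 Discussion and Future Work

We have shown that the greedy step places a limit on planning with factored value functions. For non-interacting MDPs with discount factors close to 1, the domain size needed to secure a fixed fraction of the single-variable benchmark from every state lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. Below this threshold, no choice of projection weights, fitting criterion or basis gives such a guarantee in general.

A fixed amount of additional lookahead does not remove the limit. Give each variable a counter modulo $H$, and let its original value change and earn reward only when the counter is zero. From states with all counters at zero, $H$-step lookahead is exactly one-step lookahead in the original MDP with discount $\gamma^H$. Both lower bounds then apply with $\gamma^H$ in place of $\gamma$.

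The results do support a direction that KP mention, the use of context-specific structure. The function $U$ is a linear combination of the indicators of the branches of the leader list. Each indicator is a conjunction of one-variable conditions, so it is compact although its domain is large. By the proof of Proposition 2.1, the greedy policy for $U$ meets the benchmark.

Two restrictions should be kept in mind. First, the bad state depends on $V$. This is unavoidable: for a known starting state, the function $v_i$ of its best variable already has a greedy policy that earns $U$ from that state. Second, Theorem 5.1 bounds a ratio. The values in its MDP span many orders of magnitude, so the absolute loss at the bad state may be small. The loss in Theorem 4.1 is large in both senses.

Several questions remain open. We do not know whether the factor $\sqrt{\log n}$ in Theorem 6.1 is necessary, or whether Theorem 5.1 holds with a number of values per variable that is independent of $n$. It would also be useful to find conditions on the local dynamics under which some additive value function is guaranteed to have a good greedy policy.
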